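\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\MM}{\mathbf M}
\newcommand{\DD}{\mathbf D}
\newcommand{\PP}{\mathcal P}

\begin{document}

\title{Conditions for almost global synchronization of electric power
generators with full electromagnetic dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether generators pull into step after being connected with an
arbitrary phase error, as can happen when phase measurements are spoofed. Each
generator obeys Park's equations, with stator transients, saliency, constant
field voltage, any number of damper windings, and instantaneous droop. The
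network is an arbitrary balanced resistive--inductive circuit with its own
dynamics. We find a threshold, determined by the inductances and the sources
alone, with the following property. Suppose that the droop coefficients and the
rotor conductances exceed it, and that the equilibria of the lossless unloaded
network are nondegenerate. Then, for any inertias and for sufficiently small
losses and loads, every solution converges to a synchronous state, and almost
every solution to a stable one. For one generator with equal subtransient
reactances on an infinite bus we give an explicit criterion. A typical
turbogenerator on a weak tie satisfies it with 5\% droop over the whole
admissible range of speed mismatch. We also show that slow damper windings can
sustain asynchronous operation at arbitrarily light load, although the
second-order damped model predicts convergence. In this example the criterion
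is sharp in the load up to a constant factor.
\end{abstract}

\section{Introduction}

The question of whether alternators connected to one circuit fall into step
goes back to Hopkinson in the 1880s. Its global mathematical study began with
Tricomi's analysis of the driven pendulum~\cite{tricomi}, and it remains a
central example in the theory of synchronization~\cite{db}.

What is known depends on the kind of model used. In \emph{phasor} models, the
stator and network currents are in sinusoidal steady state at every instant.
These models have energy functions when the network is lossless~\cite{tsolas}
or has small losses~\cite{chiang}. For several pendulum-like models there are
also conditions under which all solutions
converge~\cite{halanay,leonov,schiffer}. \emph{Electromagnetic} models keep the
differential equations of all windings and lines. They can be unstable when
their reductions are stable~\cite{venezian}, and they are the subject of this
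paper.

For electromagnetic models, almost global stability was proved by Natarajan and
Weiss~\cite{nw} and by Barabanov et al.~\cite{barabanov}. Both works treat one
round-rotor machine on an infinite bus, with constant field current and no
damper windings. A multi-machine model with all windings was formulated
in~\cite{fiaz}. The multi-machine stability conditions in~\cite{ct,jiang} omit
the field and damper dynamics. Recent work on two machines~\cite{krp}, and on
the interaction of dampers with line dynamics~\cite{saba}, relies on
linearization. We know of no global convergence theorem for several machines
that retains the dynamics of the stators, the rotor windings, and the lines.

Such a theorem is needed to understand the connection of generators under
corrupted measurements. Ajala, Dom\'inguez-Garc\'ia, and Liberzon~\cite{adl}
showed that a follower generator can approximately match the frequency of a
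leader despite a disturbance in the measured phase. The phase error at
connection, however, can reach $0.305\pi$ in their setting, against a permitted
$0.055\pi$~\cite{thompson}. They examined the motion after connection by
simulating a second-order ``damped model,'' derived from Park's equations. We
ask when the unreduced equations reach synchronism whatever the phase error.

Our first result, Theorem~\ref{t-net}, concerns any number of different
machines on a resistive--inductive network, with or without an infinite bus. We
assume that the droop coefficients and rotor conductances exceed a threshold
that does not depend on inertias or resistances. We also assume that the
lossless unloaded network has nondegenerate equilibria. Then, for sufficiently
small losses and loads, all solutions converge, and the stable limits
correspond to the local minima of the classical potential energy. This does not
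follow from Tikhonov's theorem, because the decay rate of the network
transients vanishes together with the losses. In fact, the conclusion is false
without a lower bound on the droop.

The smallness in Theorem~\ref{t-net} is not explicit. For one machine with
equal subtransient reactances on an infinite bus, Theorem~\ref{t-one} replaces
it by inequalities in standard machine data. There the damping coefficient of
the damped model enters with an unexpected sign: increasing it \emph{reduces}
the certified load. Theorem~\ref{t-slow} shows that this effect is real. All
our results assume linear magnetics and, like the damped model, constant field
voltage and instantaneous droop. They concern the eventual state, and do not
assert that the transient currents are harmless.

Several of our tools are borrowed. Measuring the deviation from the phasor
solution is standard in singular perturbation theory~\cite{kko}, and a Lyapunov
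function of this kind was used for inverter networks in~\cite{gross}. The
device that makes a tilted potential periodic is due to Bakaev and Guzh
(see~\cite{leonov}). The main new ingredients are flux bounds that hold for
every rotor motion and remain finite as the resistances vanish, and the
dissipation inequalities that they make possible.

Section~\ref{s-model} describes the model. Section~\ref{s-net} treats networks,
and Section~\ref{s-one} treats a single follower. Section~\ref{s-num} evaluates
the explicit criterion, and Section~\ref{s-slow} studies slow damper windings.
Section~\ref{s-end} concludes, and the Appendix derives the models.

\section{System description}\label{s-model}

All quantities are in per-unit, and time is scaled so that the nominal
frequency is $1$. We write $j=\sqrt{-1}$ and regard $\mathbb C^\ell$ as a real
space with inner product $\ip uv=\operatorname{Re}(v^*u)$.

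Consider $N$ machines joined by balanced three-phase branches, each a
resistance in series with an inductance. The network may contain loads of the
same type and an ideal voltage source of nominal frequency. Let
$\delta\in\mathbb T^N$ be the rotor angles and $\psi\in\mathbb C^\ell$ the
fluxes linked by the independent loops, both in a frame rotating at nominal
speed. Let $x\in\mathbb R^n$ be the fluxes of all field and damper windings.
With $\xi:=(\psi,x)$ and $q:=(\delta,x)$, put
\[
W(q,\psi):=\tfrac12\ip{\xi}{L(\delta)^{-1}\xi}-\ip fx .
\]
The inductance matrix $L(\delta)$ is smooth, symmetric, and positive definite,
and $f$ is the vector of steady-state rotor currents. The model is (see the
Appendix)
\begin{align}
\dot\psi&=-j(\psi-b)-R\,\nabla_\psi W,\label{e-psi}\\
\dot x&=-R_r\nabla_xW,\label{e-x}\\
M\ddot\delta+D\dot\delta&=P-\nabla_\delta W.\label{e-mech}
\end{align}
Here $R$ is the real, symmetric, positive definite loop resistance matrix. The
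positive diagonal matrices $R_r$, $M$, $D$ contain the rotor resistances, the
inertias, and the droop coefficients including friction. The vector $P$ is the
net mechanical torque at nominal speed. The vector $b$ represents the voltage
source, and $b=0$ for an islanded system.

The function $W$ is invariant under the common rotations
$(\delta,\psi)\mapsto(\delta+c\one,e^{jc}\psi)$. A \emph{synchronous state} is
a solution with $\dot\delta=\Omega\one$, constant $x$, and
$\psi(t)=e^{j\Omega t}\psi(0)$, where $\Omega=0$ if $b\ne0$. When $b=0$, we
understand convergence, stability, and critical points modulo common rotations.

\subsubsection*{Small losses and light loads}
Write $R=R_0+R_1$, where $R_0$ comes from the stators and lines and $R_1$ from
the load resistors. The kernel of $R_1$ consists of the loop currents that
avoid the loads, so it is fixed by the topology. Let $\PP$ be the orthogonal
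projection onto it. We call $(R,P)$ \emph{$\eps$-light} if $\|R_0\|\le\eps$,
$|P|\le\eps$, and all nonzero eigenvalues of $R_1$ are at least $1/\eps$. The
lossless unloaded phasor model has the potential energies
\[
\Pi_0(q):=\min_{\PP\psi=\PP b}W(q,\psi),\qquad
U_0(\delta):=\min_x\Pi_0(\delta,x).
\]

\begin{Assumption}\label{a-morse}
All critical points of $U_0$ are nondegenerate.
\end{Assumption}

For example, two round-rotor generators feeding a resistive load at a common
bus have $U_0=\text{const}-E_1E_2\cos(\delta_1-\delta_2)/(X_1+X_2)$. Here
$E_k>0$ are the open-circuit voltages and $X_k$ the synchronous reactances.
The assumption holds, and there is one local minimum.

\section{Global synchronization}\label{s-net}

We first derive two estimates for the electrical variables that are uniform in
the resistances. We then combine them with the mechanical equation.

\subsection{Electrical analysis}

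Let $c_1,c_2>0$ be lower and upper bounds for the eigenvalues of
$L(\delta)^{-1}$.

\begin{Lemma}\label{l-flux}
There is a constant $\varrho$, depending only on $L(\cdot)$, $b$, and $f$, such
that for all $R$, $R_r$ and every continuous $\delta(\cdot)$, every solution of
\eqref{e-psi}, \eqref{e-x} satisfies $\limsup_{t\to\infty}|\xi(t)|<\varrho$.
\end{Lemma}

\begin{IEEEproof}
The vector $u:=(e^{jt}(\psi-b),x)$ satisfies
\[
\dot u=-\operatorname{diag}(R,R_r)\big(A(t)u+g(t)\big),
\]
where $A(t)$ is symmetric with spectrum in $[c_1,c_2]$ and
$|g(t)|\le c_3:=c_2|b|+|f|$. Use a real orthonormal eigenbasis of
$\operatorname{diag}(R,R_r)$, with eigenvalues $0<r_1\le r_2\le\cdots$. The
function $\Phi_k:=\sum_{l\ge k}u_l^2/(2r_l)$ satisfies
\[
u_k^2\le2r_k\Phi_k\le|u_{\ge k}|^2,\qquad
\dot\Phi_k\le-c_1|u_{\ge k}|^2+|u_{\ge k}|\big(c_2|u_{<k}|+c_3\big).
\]
Suppose that $\limsup|u_{<k}|\le B$, and put $B':=(c_2B+c_3)/c_1$. For any
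$B''>B'$ and all large $t$, $\dot\Phi_k$ is below a negative constant whenever
$2r_k\Phi_k\ge(B'')^2$. Hence $\limsup|u_k|\le B'$. Induction on $k$, starting
from $B=0$, gives a bound in which no $r_k$ appears.
\end{IEEEproof}

By \eqref{e-mech}, $\dot\delta$ is then ultimately bounded as well. Thus, for
$|P|\le1$, every solution exists for all $t\ge0$ and eventually stays in
\[
\mathcal A:=\{|\xi|<\varrho,\ |\dot\delta|<\varrho'\},
\]
where $\varrho'$ does not depend on $R$ or $P$.

In an islanded system, different synchronous states have different losses and
hence different frequencies. We therefore allow a frame rotating at any speed
$\sigma=1+\Omega\in[\frac12,2]$ if $b=0$, and keep $\sigma=1$ otherwise. In
this frame, $\psi-b$ in \eqref{e-psi} becomes $\sigma\psi-b$, and $P$ becomes
$P-\Omega D\one$.

Write $\nabla_\psi W=X(\delta)^{-1}(\psi-w(q))$, where $X^{-1}$ is the
$\psi$-block of $L^{-1}$ and $w$ is linear in $x$. Setting $\dot\psi=0$ gives
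the phasor current and flux
\begin{equation}\label{e-phasor}
i_\sigma(q):=(\sigma X-jR)^{-1}(b-\sigma w),\qquad
\psi_\sigma(q):=w+Xi_\sigma=\sigma^{-1}(b+jRi_\sigma).
\end{equation}
Since $jR$ is skew-symmetric, $\|(\sigma X-jR)^{-1}\|\le c_2/\sigma$. Hence
$i_\sigma$, $\psi_\sigma$, and their derivatives in $q$ are bounded on compact
sets, uniformly in $R$ and $\sigma$. Define
\begin{gather*}
\eta:=\psi-\psi_\sigma(q),\qquad
F_\sigma(q):=(\nabla_qW)(q,\psi_\sigma(q))-(P-\Omega D\one,\,0),\\
\Delta:=(\nabla_qW)(q,\psi)-(\nabla_qW)(q,\psi_\sigma(q)).
\end{gather*}
With $\MM:=\operatorname{diag}(M,0)$ and
$\DD:=\operatorname{diag}(D,R_r^{-1})$, equations \eqref{e-x}, \eqref{e-mech}
become
\begin{equation}\label{e-q}
\MM\ddot q+\DD\dot q=-F_\sigma(q)-\Delta .
\end{equation}
This is the phasor model with an additional force $\Delta$. The next lemma
bounds the work that this force can do.

\begin{Lemma}\label{l-work}
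There is a constant $D_*$, depending only on $L(\cdot)$, $b$, and $f$, such
that on $\mathcal A$
\[
\frac d{dt}\,\tfrac12\ip\eta{R^{-1}\eta}-\ip\Delta{\dot q}
\le-\frac{c_1}2|\eta|^2+D_*|\dot q|^2 .
\]
\end{Lemma}

\begin{IEEEproof}
By \eqref{e-phasor},
$\dot\eta=-j\sigma\eta-RX^{-1}\eta-\sigma^{-1}jR\,(\partial_qi_\sigma)\dot q$.
Since $jR^{-1}$ is skew-symmetric,
\[
\frac d{dt}\,\tfrac12\ip\eta{R^{-1}\eta}
=-\ip\eta{X^{-1}\eta}-\sigma^{-1}\ip\eta{j(\partial_qi_\sigma)\dot q}.
\]
On $\mathcal A$, the quantities $\partial_qi_\sigma$, $\psi$, and $\psi_\sigma$
are uniformly bounded, so $|\Delta|$ is at most a constant times $|\eta|$. The
left-hand side of the claim is therefore at most
$-c_1|\eta|^2+c_4|\eta||\dot q|$, where $c_4$ depends only on $L(\cdot)$, $b$,
and $f$. Take $D_*:=c_4^2/(2c_1)$.
\end{IEEEproof}

\subsection{Synchronization analysis}

\begin{Theorem}\label{t-net}
Let Assumption~\ref{a-morse} hold, and let all diagonal entries of $D$ and
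$R_r^{-1}$ exceed $D_*$. For every $M$ there is an $\eps>0$ such that the
following holds whenever $(R,P)$ is $\eps$-light.
\begin{enumerate}
\item Every solution of \eqref{e-psi}--\eqref{e-mech} converges to a
synchronous state.
\item The synchronous states correspond one-to-one to the critical points of
$U_0$. As $\eps\to0$, their angles tend to these points and $\Omega\to0$.
\item Each synchronous state is hyperbolic, and its unstable dimension is the
Morse index of the critical point. In particular, almost every solution
converges to an exponentially stable synchronous state.
\end{enumerate}
\end{Theorem}

If $U_0$ has only one local minimum, the theorem gives almost global asymptotic
stability. This covers the two-generator example above, in which the machines
need not be alike. No lower bound on the line resistances is required, so the
network transients may be the slowest modes of the system.

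We use the inertia theorem~\cite{os}: if $H$ is symmetric and $A^TH+HA<0$, then
$A$ has no imaginary eigenvalue, and it has as many eigenvalues in the right
half-plane as $H$ has negative eigenvalues.

\begin{IEEEproof}
\emph{Step 1: the limit $\eps\to0$.} Let $Y:=(\sigma X-jR)^{-1}$, and let
$i=Yu$ with $|u|\le1$. Both $i$ and $R_1i$ are bounded, so $(I-\PP)i=O(\eps)$.
Applying $\PP$ to $(\sigma X-jR)i=u$ gives
$\sigma\PP X\PP i=\PP u+O(\eps)$. Thus $Y\to\sigma^{-1}(\PP X\PP)^+$ uniformly,
where $+$ denotes the pseudoinverse. The derivatives in $\delta$ converge too,
because $\partial Y=-\sigma Y(\partial X)Y$. Hence $\psi_\sigma$ tends to
$w+X(\PP X\PP)^+(b-w)$, which is the minimizer in the definition of $\Pi_0$.
It follows that
\begin{equation}\label{e-limit}
F_\sigma\to\nabla\Pi_0+\Omega(D\one,0)
\end{equation}
in $C^1$ on compact sets of $q$, uniformly in $\sigma$.

The function $\Pi_0$ is a strictly convex quadratic in $x$. Its critical points
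$q_p$ therefore correspond to those of $U_0$, have the same indices, and are
nondegenerate and finite in number. Let $d_p(q)$ be the distance from $q$ to
$q_p$, or to the circle of its rotations if $b=0$. Choose $h,c_5>0$ so that the
sets $\{d_p\le3h\}$ are disjoint and $|\nabla\Pi_0|\ge c_5d_p$ on each.

For small $\eps$ there are $q_p^\eps\to q_p$ and $\sigma_p\to1$ with
$F_{\sigma_p}(q_p^\eps)=0$. If $b\ne0$, this is the persistence of a
nondegenerate zero. If $b=0$, restrict $q$ to a slice transverse to the circle
and treat $\Omega$ as an unknown. The Hessian of $\Pi_0$ at $q_p$ has range
$(\one,0)^\perp$, and $\ip\one{D\one}>0$. So the right-hand side of
\eqref{e-limit} again has a nondegenerate zero at $(q_p,0)$.

\emph{Step 2: a family of Lyapunov functions.} For a smooth function $U(q)$,
define in the frame $\sigma$
\[
V_{\sigma,U}:=\tfrac12\ip{\dot q}{\MM\dot q}+U(q)
+\tfrac12\ip\eta{R^{-1}\eta}+\kappa\ip{\MM\dot q}{F_\sigma(q)} .
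\]
By \eqref{e-q} and Lemma~\ref{l-work}, on $\mathcal A$ we have
\begin{align*}
\dot V_{\sigma,U}\le{}&-\ip{\dot q}{(\DD-D_*I)\dot q}-\frac{c_1}2|\eta|^2
-\kappa|F_\sigma|^2\\
&+\kappa c\big(|F_\sigma||\dot q|+|F_\sigma||\eta|+|\dot q|^2\big)
+|\nabla U-F_\sigma||\dot q|,
\end{align*}
where $c$ does not depend on $R$, $P$, or $\sigma$. Since $\DD>D_*I$, we can
fix small $\kappa,c_6>0$, with the same independence, such that
\begin{equation}\label{e-decay}
|\nabla U-F_\sigma|\le c_6|F_\sigma|\quad\Longrightarrow\quad
\dot V_{\sigma,U}\le-c_6\big(|\dot q|^2+|F_\sigma|^2+|\eta|^2\big).
\end{equation}
We also take $\kappa$ so small that subtracting
$\kappa^2(\partial F_\sigma)^T\MM\,\partial F_\sigma$ from the Hessian of
$\Pi_0$ at any $q_p$ does not change its index. This is possible because
$\partial F_\sigma$ is uniformly bounded.

Put $V:=V_{1,\Pi_0}$. On the part of $\mathcal A$ where all $d_p\ge h$, the
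norm $|\nabla\Pi_0|$ has a positive lower bound. By \eqref{e-limit} and
\eqref{e-decay}, for small $\eps$ the derivative $\dot V$ is below a negative
constant there.

Next put $U_p(q):=\Pi_0(q-q_p^\eps+q_p)$ and $V_p:=V_{\sigma_p,U_p}$. Define
$d_p^\eps$ like $d_p$, with $q_p^\eps$ in place of $q_p$. The field
$F_{\sigma_p}-\nabla U_p$ vanishes where $d_p^\eps=0$, and its derivative tends
to zero uniformly on $\{d_p\le3h\}$. Thus, on $\{d_p\le2h\}$,
\[
|F_{\sigma_p}-\nabla U_p|=o(1)\,d_p^\eps,\qquad
|F_{\sigma_p}|\ge\tfrac12c_5d_p^\eps .
\]
Hence \eqref{e-decay} applies to $V_p$ on this set.

We claim that $\sup_{\mathcal A}|V_p-V|\to0$ as $\eps\to0$. If $b=0$, both
functions are rotation invariant, so they can be compared at the same state.
Only the terms containing $R^{-1}$ need attention, and they coincide if
$b\ne0$. If $b=0$, the deviations $\eta_p$ and $\eta$ used in $V_p$ and $V$
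satisfy $\eta_p-\eta=-jR(i_{\sigma_p}/\sigma_p-i_1)$ by \eqref{e-phasor}.
Therefore
\[
\big|\ip{\eta_p}{R^{-1}\eta_p}-\ip\eta{R^{-1}\eta}\big|
\le|\eta_p+\eta|\,|i_{\sigma_p}/\sigma_p-i_1|\to0 .
\]

\emph{Step 3: convergence.} Consider a solution after its final entry into
$\mathcal A$, on which $V$ and $V_p$ are bounded below. Call a \emph{visit} an
interval that starts when some $d_p\le h$ and ends at the first later time with
$d_p=2h$. Between visits, $V$ decreases at a rate bounded away from zero, so
another visit must start.

During a visit, $V_p$ does not increase. On the shell $h\le d_p\le2h$ we have
$|F_{\sigma_p}|\ge c_5h/4$ and $\dot V_p\le-2c_6|F_{\sigma_p}||\dot q|$. A
completed visit thus lowers $V_p$ by at least $c_5c_6h^2/2$. For small $\eps$,
it lowers $V$ by at least half that amount. Hence some visit never ends. During
that visit, \eqref{e-decay} and Barbalat's lemma show that $\dot q$,
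$d_p^\eps$, and $\eta$ tend to zero in the frame $\sigma_p$. This proves 1). It
also shows that there are no other synchronous states, which proves 2).

\emph{Step 4: stability.} Use the coordinates $(q,\dot\delta,\eta)$ near the
synchronous state, with $q$ in the slice if $b=0$. The state is a critical
point of $V_p$. Expanding \eqref{e-decay} to second order gives $A^TH+HA<0$,
where $A$ is the linearization and $H$ the Hessian of $V_p$. The block of $H$
belonging to $(\dot\delta,\eta)$ is positive definite. Its Schur complement is
$\nabla^2\Pi_0(q_p)-\kappa^2(\partial F_{\sigma_p})^T\MM\,\partial
F_{\sigma_p}$, whose index is that of $q_p$. The inertia theorem gives the
first part of 3). The second part follows because the stable manifolds of the
finitely many unstable states have measure zero.
\end{IEEEproof}

\begin{Remark}
A positive threshold for $D$ is necessary. Connect two identical round-rotor
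machines to each other, with $P=0$, no load, open-circuit voltage $E$,
synchronous reactance $X$, and stator resistance $R$. If they turn in phase
opposition at speed $\sigma$, each is in a steady short circuit. This motion is
a solution when
\[
D(1-\sigma)=\frac{E^2R\sigma}{R^2+\sigma^2X^2}.
\]
If $D<E^2/(2X)$, there is a root $\sigma\in(0,R/X)$ for every $R>0$. The
machines can then remain near standstill, however small the losses are. In the
lossless phasor model, their speeds tend to the nominal value for every $D>0$.
\end{Remark}

\section{A single follower}\label{s-one}

We now connect one follower to a leader so large that it acts as an infinite
bus of unit voltage. All reactances and the resistance $R$ include the tie
line. In this section we assume $X_d''=X_q''=:1/m$, and we put $r:=Rm$. In
modal rotor coordinates (see the Appendix), the model is
\begin{align}
\dot\psi&=-j(\psi-1)-r(\psi-\varphi),&
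\varphi&:=\frac{e^{j\delta}}m\Big(\frac E{X_d}+\sum_ka_kx_ke_k\Big),
\label{e-1psi}\\
\dot x_k&=\lambda_k\big(\ip\psi{e^{j\delta}e_k}-x_k\big),\label{e-1x}\\
M\ddot\delta+D\dot\delta&=P-T,&T&:=m\ip\varphi{j\psi}.\label{e-1mech}
\end{align}
Here $\varphi$ is the subtransient flux, and $e_k=1$ for a $d$-axis mode and
$e_k=j$ for a $q$-axis mode. The constants $a_k,\lambda_k$ are positive, and
the sums over the two axes satisfy $\sum_da_k=m-1/X_d$ and
$\sum_qa_k=m-1/X_q$.

For frozen $\delta$, equations \eqref{e-1psi}, \eqref{e-1x} have a unique
equilibrium, which we mark with a superscript $s$. Its current
$I_d+jI_q=me^{-j\delta}(\varphi^s-\psi^s)$ solves
\[
X_dI_d+RI_q=E-\cos\delta,\qquad X_qI_q-RI_d=\sin\delta,
\]
and $\psi^s=1-jRe^{j\delta}(I_d+jI_q)$. Its torque is
\begin{equation}\label{e-B}
B(\delta)=\frac{EX_q\sin\delta+(X_d-X_q)\sin\delta\cos\delta
+R(E\cos\delta-1)}{X_dX_q+R^2}+R(I_d^2+I_q^2).
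\end{equation}
With $F:=B-P$ and $\tau:=T-B(\delta)$, equation \eqref{e-1mech} reads
\begin{equation}\label{e-pend}
M\ddot\delta+D\dot\delta+F(\delta)+\tau=0 .
\end{equation}
The rotor time constants will enter only through
\[
C:=\max\Big\{\sum_d\frac{a_k}{\lambda_k},\ \sum_q\frac{a_k}{\lambda_k}\Big\},
\qquad
\Lambda:=\max\Big\{\sum_da_k\lambda_k,\ \sum_qa_k\lambda_k\Big\}.
\]
Denote the two sums in $C$ by $C_d$ and $C_q$. For $\psi\equiv1$, a formal
first-order expansion in $1/\lambda_k$ gives
$\tau\approx(C_q\cos^2\delta+C_d\sin^2\delta)\dot\delta$. This is the form of
the damping term in~\cite{adl}, here with the field winding counted. We replace
this approximation by an inequality that needs no separation of time scales.

\subsection{Flux and torque analysis}

Define
\[
\chi:=m^2X_dX_q,\quad c_0:=\frac{E^2}{mX_d},\quad
\beta:=2r\chi+\frac{2\Lambda}m,\quad
\rho_0:=\beta+\sqrt{\beta^2+\chi(1+c_0)-1}.
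\]

\begin{Proposition}\label{p-flux}
For every continuous $\delta(\cdot)$, every solution of \eqref{e-1psi},
\eqref{e-1x} that is bounded on $\mathbb R$ satisfies $|\varphi|\le\rho_0$.
\end{Proposition}

\begin{IEEEproof}
Let $v:=j/(j+r)$ and $\zeta:=\psi-v$, so that $|v|\le1$ and
$\dot\zeta=-(j+r)\zeta+r\varphi$. Let $\mathsf E_\lambda$ denote causal
convolution with $\lambda e^{-\lambda t}$, and put
\[
\mathsf K:=\mathsf E_r,\qquad
\mathsf A:=\sum_d\frac{a_k}m\mathsf E_{\lambda_k},\qquad
\mathsf B:=\sum_q\frac{a_k}m\mathsf E_{\lambda_k}.
\]
These operators commute. Their kernels are nonnegative, with integrals $1$,
$1-1/(mX_d)$, and $1-1/(mX_q)$. Let $h_d$ and $h_q$ be the squares of the real
and imaginary parts of $e^{-j\delta}\psi$. Jensen's inequality gives
\[
|\varphi|^2\le u:=c_0+\mathsf Ah_d+\mathsf Bh_q,\qquad
|\zeta|^2\le\mathsf Ku .
\]
Since $h_d+h_q=|v+\zeta|^2$, we obtain
\begin{equation}\label{e-h}
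(I-\mathsf{KA})h_d+(I-\mathsf{KB})h_q\le1+c_0+2\ip v\zeta .
\end{equation}
The operator
$\mathsf H:=\sum_{k+l\ge1}\mathsf K^{k+l-1}\mathsf A^k\mathsf B^l$, with
$k,l\ge0$, has a nonnegative kernel with integral $\chi-1$. Moreover,
\[
\mathsf H(I-\mathsf{KA})=\mathsf A+\sum_{l\ge1}\mathsf K^{l-1}\mathsf B^l,
\qquad
\mathsf H(I-\mathsf{KB})=\mathsf B+\sum_{k\ge1}\mathsf K^{k-1}\mathsf A^k .
\]
Applying $\mathsf H$ to \eqref{e-h} and using $h_d,h_q\ge0$ yields
$u\le\chi(1+c_0)-1+2|\mathsf H\zeta|$.

Let $\hat\rho:=\sup|\varphi|$, so that $|\zeta|\le\hat\rho$. The equation for
$\zeta$ implies
$(j+r-\lambda)\mathsf E_\lambda\zeta=r\mathsf E_\lambda\varphi-\lambda\zeta$,
whence $|\mathsf E_\lambda\zeta|\le(r+\lambda)\hat\rho$. Every term of
$\mathsf H$ other than $\mathsf A$ and $\mathsf B$ contains the factor
$\mathsf K$. It follows that $|\mathsf H\zeta|\le\beta\hat\rho$. Thus
$\hat\rho^2\le\chi(1+c_0)-1+2\beta\hat\rho$, which gives $\hat\rho\le\rho_0$.
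\end{IEEEproof}

Fix $\rho>\rho_0$. Each solution of \eqref{e-1psi}--\eqref{e-1mech} is bounded
by Lemma~\ref{l-flux}, and Proposition~\ref{p-flux} applies on its
$\omega$-limit set. So eventually $|\varphi|<\rho$. Taking $\delta$ constant
shows that $|\varphi^s|<\rho$ as well. Assume $r<1$ and define
\begin{equation}\label{e-const}
\begin{gathered}
g:=\frac{1+2r\rho}{1-r},\qquad C_*:=g^2C+5m(g+\rho)^2,\qquad
\vartheta:=\sqrt{\frac\Lambda{2m}}+R\sqrt{\Lambda C_*},\\
D_0:=\frac{\rho^2}{1-\vartheta}\Big(\frac{5m}8+9r^2C_*\Big),\qquad
C_0:=\frac{4C_*}{3(1-\vartheta)} .
\end{gathered}
\end{equation}
Put $G:=r/(j+r)$, so that $|G|\le r$ and the deviation from the phasor flux is
$\eta=\psi-v-G\varphi$. Let $\tilde x:=x-x^s(\delta)$ and
$\tilde\varphi:=\varphi-\varphi^s(\delta)$, and define
\[
S:=\frac12\sum_ka_k\tilde x_k^2+\frac m{2r}|\eta|^2,\qquad
Y^2:=\frac34(1-\vartheta)\Big(\sum_k\frac{a_k}{\lambda_k}\dot x_k^2
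+\frac m5|\eta|^2\Big).
\]

\begin{Proposition}\label{p-torque}
Let $r<1$ and $\vartheta<1$. For every $C^1$ rotor motion $\delta(\cdot)$, the
solutions of \eqref{e-1psi}, \eqref{e-1x} satisfy, whenever
$|\varphi|\le\rho$,
\begin{equation}\label{e-diss}
\tau\dot\delta\ge\dot S+Y^2-D_0\dot\delta^2,\qquad \tau^2\le C_0Y^2 .
\end{equation}
Moreover, $Y$ is at least a positive constant times $|\tilde x|+|\eta|$.
\end{Proposition}

A viscous torque $\tau=C\dot\delta$ satisfies $\tau\dot\delta=\tau^2/C$. By
\eqref{e-diss}, the true torque dissipates at least $\tau^2/C_0$, apart from
stored energy and a loss $D_0$ of mechanical damping.

\begin{IEEEproof}
Put $y^2:=\sum_ka_k\dot x_k^2/\lambda_k$, $z^2:=m|\eta|^2$, and
$Z^2:=y^2+z^2/5$. Differentiating $\varphi$ and $\varphi^s$ along the motion
and using \eqref{e-1x} gives
\[
T\dot\delta=y^2+\sum_ka_kx_k\dot x_k-m\ip\psi{\dot\varphi},\qquad
B\dot\delta=\sum_ka_kx^s_k\dot x^s_k-m\ip{\psi^s}{\dot\varphi^s}.
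\]
Subtract these identities, and use
$\sum_ka_kx_k^s\tilde x_k=m\ip{\psi^s}{\tilde\varphi}$. The result is
\[
\tau\dot\delta=y^2+\frac d{dt}\,\frac12\sum_ka_k\tilde x_k^2
+m\ip{\dot\psi^s}{\tilde\varphi}-m\ip{\psi-\psi^s}{\dot\varphi}.
\]
Now $\dot\psi^s=G\dot\varphi^s$, $\psi-\psi^s=G\tilde\varphi+\eta$, and
\begin{equation}\label{e-eta}
\dot\eta=-(j+r)\eta-G\dot\varphi .
\end{equation}
Therefore
\begin{equation}\label{e-identity}
\tau\dot\delta-\dot S=y^2+z^2
-m\Big\langle\eta,\Big(1-\frac1{j+r}\Big)\dot\varphi\Big\rangle
+m\ip{G\dot\varphi^s}{\tilde\varphi}-m\ip{G\tilde\varphi}{\dot\varphi}.
\end{equation}

We estimate the terms on the right. First, $|1-1/(j+r)|\le\sqrt2$. The
Cauchy--Schwarz inequality on each axis gives
$|\dot\varphi|\le\rho|\dot\delta|+\sqrt\Lambda\,y/m$. Since $\varphi^s$ is a
trigonometric polynomial of degree at most $2$ in $\delta$, Bernstein's
inequality gives $|\dot\varphi^s|\le2\rho|\dot\delta|$. Next,
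\[
\tilde x_k=-\dot x_k/\lambda_k+\ip{G\tilde\varphi+\eta}{e^{j\delta}e_k},
\]
which implies $(1-r)m|\tilde\varphi|\le\sqrt C\,y+\sqrt m\,z$. These two
relations prove the last assertion of the proposition. Furthermore,
\[
\tau=m\Big(\ip{\tilde\varphi}{jv}+\big(|\varphi|^2-|\varphi^s|^2\big)\ip1{jG}
+\ip\varphi{j\eta}\Big).
\]
Hence both $|\tau|$ and $m|\tilde\varphi|$ are at most
$g\sqrt C\,y+(g+\rho)\sqrt m\,z\le\sqrt{C_*}\,Z$. This gives
$\tau^2\le C_0Y^2$.

Insert these bounds into \eqref{e-identity}, and use $2yz\le y^2+z^2$ and
$yZ\le y^2+z^2$. We obtain
\[
\tau\dot\delta-\dot S\ge(1-\vartheta)\Big(Z^2+\frac45z^2\Big)
-\sqrt{2m}\,\rho z|\dot\delta|-3r\rho\sqrt{C_*}\,Z|\dot\delta| .
\]
Complete one square with $\frac45(1-\vartheta)z^2$ and another with
$\frac14(1-\vartheta)Z^2$. What remains is $Y^2-D_0\dot\delta^2$.
\end{IEEEproof}

\subsection{Synchronization analysis}

Let $\min B<P<\max B$. We measure the loading by
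\[
\nu:=\int_0^{2\pi}F\,d\delta\Big/\int_0^{2\pi}|F|\,d\delta\ \in(-1,1).
\]

\begin{Theorem}\label{t-one}
Let $r<1$ and $\vartheta<1$. Suppose that, for some $\kappa\in(0,4/C_0)$, the
number $D_\kappa:=D-D_0-\kappa M\max B'$ is positive and
\begin{equation}\label{e-crit}
|\nu|<\frac{2\sqrt{D_\kappa\,\kappa\,(1-\kappa C_0/4)}}{1+\kappa D}.
\end{equation}
Then every solution of \eqref{e-1psi}--\eqref{e-1mech} converges to an
equilibrium. If the zeros of $F$ are simple, the equilibria with $B'>0$ are
exponentially stable, and together they attract almost every solution.
\end{Theorem}

With $\kappa=1/D$, the right-hand side of \eqref{e-crit} tends to $1$ as
$D\to\infty$. So, for a machine with $r<1$ and $\vartheta<1$, every load
strictly inside the static limits is covered by a finite, computable droop
coefficient.

\begin{IEEEproof}
Let $V:=\frac12M\dot\delta^2+S+U(\delta)+\kappa M\dot\delta F(\delta)$. Once
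$|\varphi|<\rho$, \eqref{e-pend} and \eqref{e-diss} give
\begin{equation}\label{e-V1}
\dot V\le-D_\kappa\dot\delta^2-Y^2-\kappa F^2+\kappa\sqrt{C_0}\,|F|Y
+\big(U'-(1+\kappa D)F\big)\dot\delta .
\end{equation}
Choose $U'=(1+\kappa D)(F-\nu|F|)$. This function has mean zero, so $U$ is
periodic and $V$ is bounded along the solution. The last term of \eqref{e-V1}
is at most $(1+\kappa D)|\nu||F||\dot\delta|$. Completing the square in $Y$
shows that, under \eqref{e-crit}, the resulting quadratic form in
$(|\dot\delta|,|F|,Y)$ is negative definite. By Barbalat's lemma these three
quantities tend to zero. Hence $\tilde x$ and $\eta$ tend to zero. Since $F$
has finitely many zeros, $\delta$ converges.

Near an equilibrium with $F'\ne0$, choose instead $U'=(1+\kappa D)F$. Then $V$
is smooth and has a critical point there, and $\dot V$ is negative definite to
second order. The Hessian of $V$ is positive definite in
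$(\dot\delta,\tilde x,\eta)$, with Schur complement
$F'\big(1+\kappa(D-\kappa MF')\big)$. This number has the sign of $F'=B'$. The
inertia theorem and the stable manifold theorem finish the proof.
\end{IEEEproof}

\section{Numerical results}\label{s-num}

We evaluate \eqref{e-crit} for data typical of a large 60~Hz
turbogenerator~\cite{kundur}, connected through an external reactance of
$0.65$. Including this reactance, we take
\[
X_d=2.46,\quad X_q=2.41,\quad 1/m=0.9,\quad R=0.003,\quad E=1 .
\]
The $d$-axis modes have weights $a_k$ equal to $\frac1{0.95}-\frac1{2.46}$ and
$\frac1{0.9}-\frac1{0.95}$, with time constants $3.1$~s and $0.03$~s. The
$q$-axis modes have weights $\frac1{1.3}-\frac1{2.41}$ and
$\frac1{0.9}-\frac1{1.3}$, with time constants $0.54$~s and $0.05$~s. An
inertia constant of $3.5$~s gives $M<2640$. We take $D=20$, which is 5\% droop
and corresponds to the value $0.0531$~s/rad used in~\cite{adl}.

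In our time scale, $C<756$ and $\Lambda<0.02$. Then $\rho_0<3.09$, and with
$\rho=3.1$ the formulas \eqref{e-const} give
\[
C_*<888,\qquad\vartheta<0.108,\qquad D_0<8.5,\qquad C_0<1330 .
\]
From \eqref{e-B} we get $|B-0.4065\sin\delta|<0.007$ and
$|B'-0.4065\cos\delta|<0.012$. The mean of $B$ is at most $0.0021$ in absolute
value. For $|P|\le0.035$, it follows that $F$ has exactly two zeros, both
simple, and that $|\nu|<0.15$. With $\kappa=1/750$, the right-hand side of
\eqref{e-crit} exceeds $0.16$. The machine is therefore almost globally
asymptotically stable for $|P|\le0.035$.

Suppose that the follower runs steadily with a speed mismatch $e$, and that its
governor setting is frozen when the breaker closes. Then $P=De$, and the range
above corresponds to mismatches of up to $0.65$~rad/s. This exceeds the
admissible mismatch of $0.134\pi\approx0.42$~rad/s quoted in~\cite{adl}. For
this machine, frequency matching alone thus ensures eventual synchronism, for
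every phase error and every initial state of the windings.

The criterion is conservative on stiff connections. With an external reactance
of $0.15$, it would require $D>40$.

\section{Slow damper windings}\label{s-slow}

When $C$ is much larger than $D$, \eqref{e-crit} limits the load to the order
$\sqrt{D/C}$. In the damped model, by contrast, a large $C$ only adds damping.
We now show that the square-root limit is a property of the machine.

Consider \eqref{e-1psi}--\eqref{e-1mech} with $E=X_d=X_q=1$ and one mode on
each axis, both with weight $a$ and rate $\lambda=a/C$. At $R=0$, the damped
model is $M\ddot\delta+(D+C)\dot\delta+\sin\delta=P$. For each $|P|<1$, all its
solutions converge when $D$ is large~\cite{tricomi,leonov}.

\begin{Theorem}\label{t-slow}
There are constants $a,c,d_0>0$ with $c\sqrt{d_0}<1$ such that the following
holds for this machine. Fix $M>0$ and $d\in(0,d_0]$, and let $C=D/d$. For all
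sufficiently large $D$ and sufficiently small $R>0$:
\begin{enumerate}
\item if $|P|\le\sqrt d$, every solution converges;
\item if $P=c\sqrt d$, then $\delta(t)\to\infty$ for a nonempty open set of
initial conditions.
\end{enumerate}
\end{Theorem}

In case 2), the currents induced in the rotor cancel most of the field flux.
The torque that remains is too small to hold the rotor.

\begin{IEEEproof}
Let $D\to\infty$ and $R\to0$. We can keep $\rho$ fixed, and $\Lambda C=a^2$.
Hence $\vartheta\to0$, $C_0/C\to4/3$, and $D_0/D\to0$. With $\kappa=2/C_0$, the
right-hand side of \eqref{e-crit} tends to $\sqrt{3d}/(1+3d/2)$. Also
$B\to\sin$, so $|\nu|\le\pi|P|/2+o(1)$. For $d\le1/20$, Theorem~\ref{t-one}
gives 1).

For 2), first set $M=0$ and $\psi\equiv1$. Let $\gamma:=3/16$,
$c:=a/\sqrt\gamma$, $k:=1/a$, and $\mu:=\sqrt{\gamma d}$. In the time $s=Pt/D$,
the variables $\delta$ and $w:=m\varphi/P$ satisfy
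\begin{equation}\label{e-red}
\frac{d\delta}{ds}=1-y,\qquad
\frac{dw}{d\delta}=jw+\frac{\gamma(1+ke^{j\delta})-\mu w}{1-y},\qquad
y:=\operatorname{Im}w .
\end{equation}
For $k=\mu=0$, the second equation has the constant solution $w=j/4$. Its
Floquet multipliers over the period $2\pi$ are $\exp(\pm2\pi j\sqrt{2/3})$,
which are not real. By the implicit function theorem, for small $(k,\mu)$ there
is a locally unique $2\pi$-periodic solution near $j/4$. It depends smoothly on
$(k,\mu)$, and its multipliers are nonreal and conjugate. By Liouville's
formula, their product is $e^{H(k,\mu)}$, where
\[
H(k,\mu)=\int_0^{2\pi}\Big(\frac{\gamma k\sin\delta-\mu}{(1-y)^2}
-\frac\mu{1-y}\Big)d\delta .
\]
For $\mu=0$, the equation is invariant under
$w(\delta)\mapsto-\overline{w(-\delta)}$. By uniqueness $y$ is then even, so
$H(k,0)=0$. Also $\partial_\mu H(0,0)=-2\pi(\frac{16}9+\frac43)<0$. Thus $H<0$
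for all small $k$ and all small $\mu>0$, and the periodic solution is
exponentially stable. Fix such a $k>0$, which determines $a$ and $c$, and then
fix $d_0$ small enough.

For each $d\le d_0$, a periodic quadratic Lyapunov function defines a compact
tube $\mathcal T$ around this orbit in the variables $(\delta,x)$. The vector
field of \eqref{e-red} points strictly inward on its boundary, and
$d\delta/ds>1/2$ inside.

Return to the full model, and put $\hat\delta:=\delta+M\dot\delta/D$, so that
$D\,d\hat\delta/dt=P-T$. Take initial conditions with $(\hat\delta,x)$ in the
interior of $\mathcal T$ and with $|\dot\delta|,|\eta|<1/D$. As long as
$(\hat\delta,x)\in\mathcal T$ and $|\eta|\le1$, the torque is bounded uniformly
in $D$ and in $r\le1$. Hence $\dot\delta$, $\dot x$, and $\dot\varphi$ are
$O(1/D)$. By \eqref{e-eta}, $d|\eta|/dt\le r(|\dot\varphi|-|\eta|)$, so
$\eta=O(1/D)$ too. In the time $s$, the pair $(\hat\delta,x)$ therefore obeys
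the reduced equations with an error $O(r+1/D)$. For large $D$ and small $R$,
it never leaves $\mathcal T$, and $\hat\delta$ increases at a rate bounded away
from zero. Since $\hat\delta-\delta$ is bounded, 2) follows.
\end{IEEEproof}

\section{Concluding Remarks}\label{s-end}

We gave conditions under which generators with stator, field, and damper
dynamics synchronize from every initial state, so that no error in the measured
phase can prevent convergence. We also showed that the damped model alone
cannot certify this property.

Several problems remain open. For networks, we have no explicit value of $\eps$,
and the bound of Lemma~\ref{l-flux} grows quickly with the number of windings.
Assumption~\ref{a-morse} excludes some natural configurations, such as an
island of four identical machines at one bus. Governor lags, voltage
regulators, and capacitive elements are not covered.

\appendix[Model formulation]

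\subsubsection*{The network model}
Choose independent loops in the circuit formed by the stators, lines, and
loads. Let $i\in\mathbb C^\ell$ be the loop currents in the nominal frame, and
let $i_r$ be the rotor currents. Each branch current is a real linear
combination of the loop currents. A line or load with reactance $X$ and current
$I$ stores the energy $X|I|^2/2$. By Park's transformation~\cite{kundur},
machine $k$ with stator current $I_k$ stores a fixed positive definite
quadratic form in $e^{-j\delta_k}I_k$ and its rotor currents.

The sum of these energies defines $L(\delta)$, and $(\psi,x)=L(\delta)(i,i_r)$.
Thus $i=\nabla_\psi W$ and $i_r=\nabla_xW+f$. Kirchhoff's voltage law in the
stationary frame reads
\[
\frac d{dt}\big(e^{jt}\psi\big)+Re^{jt}i=jbe^{jt},
\]
which is \eqref{e-psi}. The rotor windings obey $\dot x+R_ri_r=R_rf$, where
$R_rf$ is the vector of applied voltages; this is \eqref{e-x}. The braking
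torque is the derivative of the magnetic energy with respect to the rotor angle
at constant flux, which gives \eqref{e-mech}.

\subsubsection*{The single-machine model}
Let $\psi_a$ be the component of $e^{-j\delta}\psi$ on one axis, and let $z$ be
the rotor fluxes on that axis. The axis contributes
\[
\tfrac12m\psi_a^2-\psi_a\ip cz+\tfrac12\ip z{Qz}-\ip fz
\]
to $W$, for some vector $c$ and some $Q>0$. Choose coordinates in which $R_r=I$
and $Q=\operatorname{diag}(\lambda_k)$. Then
$\dot z_k=-\lambda_kz_k+c_k\psi_a+f_k$. Modes with $c_k=0$ are decoupled and
exponentially stable, and we omit them. For the others, put
$x_k:=(\lambda_kz_k-f_k)/c_k$ and $a_k:=c_k^2/\lambda_k$. This gives
\eqref{e-1x}, and
\[
\ip cz=\sum_ka_kx_k+\sum_kc_kf_k/\lambda_k .
\]
The number $m-\sum_ka_k$ is positive by definiteness, and it is the reciprocal
of the synchronous reactance of the axis. The last sum is zero on the $q$-axis,
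and on the $d$-axis it equals $E/X_d$, where $E$ is the open-circuit voltage.
This gives \eqref{e-1psi} and \eqref{e-1mech}.

\end{document}
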